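# A Short Proof of the Oracle Property for Provider Clustering Using Fusion Penalty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A concave fusion penalty can cluster health care providers without prior knowledge of their groups. Its main justification is the oracle property: with probability tending to one, the estimator that knows the groups is a local minimizer of the penalized weighted least squares approximation to the quasi-likelihood. We prove this property by one expansion of the objective function and Markov's inequality. The proof needs no preliminary consistency theorem, mean value argument, or maximal inequality, and it uses the noise only through its second moments. We take the working weights to be nonrandom and require the group separation to exceed, by a small margin, the point where the penalty becomes flat. Examples show that neither requirement can simply be omitted. We also sharpen the error bound for the oracle estimator and establish asymptotic normality under independence, correctly specified variances, and vanishing leverages.

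**Keywords:** clustering | fusion penalty | local minimizer | oracle property | quasi-likelihood

## 1 | Introduction

Comparisons of hospitals and transplant centers are often reported as a small number of performance tiers. To let the data determine these tiers, Liu et al. (2024) combined a quasi-likelihood with the smoothly clipped absolute deviation (SCAD) penalty (Fan and Li 2001) on all pairwise differences of provider effects. Their main result, Theorem 3.2, is the oracle property for the resulting weighted least squares objective.

The standard proof of such a result is that of Ma and Huang (2017); see also Ke, Fan, and Wu (2015) and Ma et al. (2020). It first establishes uniform consistency of the oracle estimator. A nearby parameter is then compared with its groupwise average, and the average is compared with the oracle estimator. The first comparison uses the mean value theorem and a gradient bound over a whole neighborhood, which in turn uses a maximal inequality for the noise and a bound on the rows of the design. The two-comparison scheme remains in use (Yoshida, Momoki, and Kawano 2026). Liu et al. (2024) model their conditions and statements on Ma and Huang (2017). We have not consulted their supplementary proofs, and we take the Ma–Huang argument as our benchmark.

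Other authors work with optimality conditions at the oracle estimator itself. In variable selection, Kim, Choi, and Oh (2008) controlled the score of the oracle residuals under moment conditions, and Shin and Park (2026) obtained strict local minimality from a single quadratic expansion. For convex fusion penalties, Panahi et al. (2017) and Sun, Toh, and Yuan (2021) built subgradients from pairwise differences divided by the cluster size, and Li and Li (2026) verified optimality conditions at a pooled estimator. Jeon, Kwon, and Choi (2017) studied nonconvex fusion of regression coefficients in generalized linear models.

In this paper, we borrow the residual score and the single expansion from variable selection. We also borrow the pairwise identity (A.4) below, which appears in Ma and Huang (2017) and underlies the convex clustering subgradients. We add one observation. Each patient belongs to exactly one provider, and the oracle residual is a projection of the noise, so the *entire vector* of provider scores has mean square of order $N$, the number of patients. The tuning parameter of Liu et al. (2024) is already large enough to dominate a vector of this size. As a result, the consistency theorem, the intermediate comparison, the mean value theorem, the uniform gradient bound, and the maximal inequality all drop out. The proof covers nonrandom weights and groups separated by slightly more than the point where the penalty becomes flat, with no restriction on how unequal the provider sizes are.

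Section 2 sets up the model and the oracle estimator. Section 3 states the results and relates them to the original statements. Section 4 gives three examples on the role of the assumptions, and Section 5 concludes. The Appendix contains complete proofs.

## 2 | Model and Estimation

### 2.1 | Model

Provider $i=1,\dots,m$ has $n_i$ patients, where $m\ge2$ and $N=\sum_i n_i$. The outcome $y_{ij}$ has mean $\mu_{ij}$ and variance $\phi V(\mu_{ij})$, with $g(\mu_{ij})=\eta_{ij}=a_i+\mathbf x_{ij}^\top\boldsymbol\beta$ and $\boldsymbol\beta\in\mathbb R^p$. In matrix form, $\boldsymbol\eta=\mathbf A\boldsymbol\alpha+\mathbf X\boldsymbol\beta$, where $\boldsymbol\alpha=(a_1,\dots,a_m)^\top$ and $\mathbf A$ is the $N\times m$ indicator matrix assigning patients to providers.

The providers form groups $\mathcal G_1,\dots,\mathcal G_K$, with $m\times K$ indicator matrix $\boldsymbol\Psi$. The true parameters are $\boldsymbol\alpha^0=\boldsymbol\Psi\boldsymbol\delta^0$ and $\boldsymbol\beta^0$. Put

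$$
q=K+p,\qquad m_0=\min_k|\mathcal G_k|,\qquad b_m=\min_{k\ne k'}|\delta^0_k-\delta^0_{k'}|,
$$

with $b_m=\infty$ when $K=1$.

### 2.2 | Estimation Procedure

A quadratic approximation of the quasi-likelihood gives working responses $z_{ij}=\eta_{ij}+g'(\mu_{ij})(y_{ij}-\mu_{ij})$ and a diagonal matrix $\mathbf W$ of positive weights $w_{ij}=\{\phi V(\mu_{ij})g'(\mu_{ij})^2\}^{-1}$, both evaluated at the point of expansion. For $\lambda>0$, the objective function (2.3) of Liu et al. (2024) is

$$
L(\boldsymbol\alpha,\boldsymbol\beta)=\frac12\big\|\mathbf W^{1/2}(\mathbf z-\mathbf A\boldsymbol\alpha-\mathbf X\boldsymbol\beta)\big\|^2+\sum_{i<l}p_\gamma(|a_i-a_l|,\lambda). \tag{2.1}
$$

The noise vector is $\boldsymbol\epsilon=\mathbf z-\mathbf A\boldsymbol\alpha^0-\mathbf X\boldsymbol\beta^0$. We treat $\mathbf X$, $\mathbf W$, and $\lambda$ as nonrandom. Random choices are covered whenever the assumptions hold conditionally on them.

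Let $\mathbf U=(\mathbf A\boldsymbol\Psi,\mathbf X)$, and suppose that $\mathbf H=\mathbf U^\top\mathbf W\mathbf U$ is invertible. The oracle estimator is

$$
\begin{pmatrix}\widehat{\boldsymbol\delta}^{or}\\ \widehat{\boldsymbol\beta}^{or}\end{pmatrix}=\mathbf H^{-1}\mathbf U^\top\mathbf W\mathbf z,\qquad \widehat{\boldsymbol\alpha}^{or}=\boldsymbol\Psi\widehat{\boldsymbol\delta}^{or}. \tag{2.2}
$$

Its hat matrix $\mathbf P=\mathbf W^{1/2}\mathbf U\mathbf H^{-1}\mathbf U^\top\mathbf W^{1/2}$ is an orthogonal projection.

## 3 | Theoretical Properties

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the largest absolute entry of a vector or the largest absolute row sum of a matrix. In the following conditions, $c,c_1,M_1,C_1,C_2$ are positive constants.

(C1) The function $\rho(t)=\lambda^{-1}p_\gamma(t,\lambda)$ vanishes at $0$, is constant on $[c\lambda,\infty)$, and satisfies $\rho(t)\ge t/2$ for all sufficiently small $t>0$.

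(C2) For all $\mathbf t\in\mathbb R^N$ and $x>0$, $\Pr(|\mathbf t^\top\boldsymbol\epsilon|>\|\mathbf t\|x)\le2e^{-c_1x^2}$.

(C3) All $w_{ij}\le M_1$, and $\lambda_{\min}(\mathbf H)\ge C_1m_0$. The columns of $\mathbf X$ have norm $\sqrt N$, and $\|\mathbf X\|_\infty\le C_2p$.

Conditions (C2) and (C3) are those of Liu et al. (2024), although our proofs never use the second sentence of (C3). Condition (C1) is weaker than theirs, which asks for a concave nondecreasing $\rho$ with $\rho'(0+)=1$. (This is printed there as $\rho(0+)=1$; either version implies ours.) SCAD, whose derivative for $t>0$ is $\lambda\min\{1,(\gamma-t/\lambda)_+/(\gamma-1)\}$ with $\gamma>1$, satisfies (C1) with $c=\gamma$.

As in the original paper, define

$$
\phi_m=c_1^{-1/2}C_1^{-1}M_1\,m_0^{-1}\sqrt{qN\log m}.
$$

**Theorem 3.1.** *Under (C2) and (C3), with probability at least $1-2q/m$,*

$$
\max\big\{\|\widehat{\boldsymbol\alpha}^{or}-\boldsymbol\alpha^0\|_\infty,\ \|\widehat{\boldsymbol\beta}^{or}-\boldsymbol\beta^0\|_\infty\big\}\le\phi_m/\sqrt q.
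$$

This improves the bound $\phi_m$ of the original Theorem 3.1. It is not used in the proof of the main theorem, for which the following weakening of (C2) is enough.

(C2′) For some $\tau<\infty$ and all $\mathbf t\in\mathbb R^N$, $E(\mathbf t^\top\mathbf W^{1/2}\boldsymbol\epsilon)^2\le\tau^2\|\mathbf t\|^2$.

**Theorem 3.2.** *Let $\mathcal E_m$ be the event that $(\widehat{\boldsymbol\alpha}^{or},\widehat{\boldsymbol\beta}^{or})$ is a strict local minimizer of (2.1) and that the $K$ entries of $\widehat{\boldsymbol\delta}^{or}$ are distinct.*

*(a) If (C1) and (C2′) hold and $b_m>c\lambda$, then*

$$
1-\Pr(\mathcal E_m)\le\frac{2\tau^2\operatorname{tr}(\mathbf H^{-1})}{(b_m-c\lambda)^2}+\frac{16\tau^2\operatorname{tr}(\mathbf W)}{\lambda^2m_0^2}. \tag{3.1}
$$

*(b) If (C1)–(C3) hold, $\lambda\ge\phi_m$, and $b_m\ge c\lambda+\phi_m$, then $\Pr(\mathcal E_m)\to1$ as $m\to\infty$. In particular, under (C1)–(C3) this holds whenever $\lambda\gg\phi_m$ and $b_m>c'\lambda$ for a constant $c'>c$.*

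The last sentence is Theorem 3.2 of Liu et al. (2024), with strictness added. Their statement leaves the separation constant unspecified. Part (b) allows every constant larger than the $c$ of (C1), and Example 1 shows that for SCAD no other constant works.

Part (a) requires only the kind of information that a quasi-likelihood specifies. If the expansion is made at the true parameter and the outcomes are uncorrelated, then $\mathbf W^{1/2}\boldsymbol\epsilon$ consists, up to signs, of the standardized outcomes. Hence (C2′) holds with $\tau=1$. This includes Poisson and negative binomial outcomes, whose tails are too heavy for (C2).

Liu et al. (2024) also state asymptotic normality, in their Theorem 3.1 and Corollary 3.1. That claim does not follow from their stated conditions (Example 3), and we prove it under one more.

(C4) The $\epsilon_{ij}$ are independent with mean $0$ and variance $1/w_{ij}$, and the largest diagonal entry $h_m$ of $\mathbf P$ tends to $0$.

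By (C3), $h_m\le M_1(1+C_2^2p^2)/(C_1m_0)$. The leverage requirement therefore holds when $p^2=o(m_0)$, and in particular when $p$ is fixed and $m_0\to\infty$.

**Corollary 3.1.** *Assume (C4) and the conditions of Theorem 3.2(b). Let $(\widehat{\boldsymbol\delta},\widehat{\boldsymbol\beta})$ be any estimator that equals the oracle estimator on $\mathcal E_m$, such as the local minimizer given by Theorem 3.2. For nonrandom nonzero vectors $\mathbf t_m\in\mathbb R^q$,*

$$
(\mathbf t_m^\top\mathbf H^{-1}\mathbf t_m)^{-1/2}\,\mathbf t_m^\top\begin{pmatrix}\widehat{\boldsymbol\delta}-\boldsymbol\delta^0\\ \widehat{\boldsymbol\beta}-\boldsymbol\beta^0\end{pmatrix}\xrightarrow{d}N(0,1).
$$

## 4 | Examples

The examples explain the assumptions and play no part in the proofs. All have $n_i=1$. All satisfy (C1)–(C3) and the growth conditions $K,p=o(m)$ and $m_0\gg\sqrt{qN\log m}$ of the original paper. We use SCAD with $\lambda=1$, so that $\lambda\gg\phi_m$.

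**Example 1.** The separation constant must exceed $c=\gamma$. Let $m$ be a multiple of $4$. Take two groups of size $m/2$ and one covariate that equals $1$ and $-1$ equally often in each group, so that $\mathbf U^\top\mathbf U=\operatorname{diag}(m/2,m/2,m)$. Let $\mathbf W=\mathbf I$, $\boldsymbol\epsilon\sim N(\mathbf 0,\mathbf I)$, and $\delta_2^0-\delta_1^0=\gamma+1/m$. Then $b_m>c'\lambda$ for every $c'\le\gamma$.

The fitted gap $\widehat\delta_2^{or}-\widehat\delta_1^{or}$ has distribution $N(\gamma+1/m,4/m)$, so it lies in $(0,\gamma)$ with probability tending to $1/2$. On this event, lower all effects in $\mathcal G_2$ by a small $t>0$. The loss increases by $mt^2/4$, while the penalty decreases at a positive linear rate. The oracle estimator is therefore not a local minimizer.

**Example 2.** The weights cannot depend arbitrarily on the noise. Keep the design of Example 1, let $\delta_2^0-\delta_1^0=\gamma+1/2$, and let the $\epsilon_i$ be independent symmetric signs. Put $w_i=1+\epsilon_i/2$ on $\mathcal G_1$ and $w_i=1-\epsilon_i/2$ on $\mathcal G_2$. Condition (C3) always holds, with $M_1=3/2$ and $C_1=1/2$.

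In probability, $\mathbf H/m\to\operatorname{diag}(1/2,1/2,1)$ and $\mathbf U^\top\mathbf W\boldsymbol\epsilon/m\to(1/4,-1/4,0)^\top$. The fitted gap thus tends to $\gamma-1/2$. By the perturbation in Example 1, the probability that the oracle estimator is a local minimizer tends to $0$.

**Example 3.** Normality can fail without the leverage requirement. Take $K=1$, $\mathbf W=\mathbf I$, independent symmetric signs $\epsilon_i$, and $p=\lceil\sqrt m\rceil$. Let column $h$ of $\mathbf X$ be $\sqrt m$ times the $h$th unit vector. Then $\|\mathbf X\|_\infty\le p$ and $\lambda_{\min}(\mathbf H)=m-\sqrt{mp}$, so (C3) holds for large $m$.

The first $p$ observations are fitted exactly. Hence $\sqrt m(\widehat\beta_1^{or}-\beta_1^0)=\epsilon_1-\bar\epsilon$, where $\bar\epsilon$ is the mean of the last $m-p$ errors. The standardized estimator converges in distribution to a symmetric sign.

## 5 | Discussion

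The oracle property rests on two facts about the oracle fit: its group effects are more than $c\lambda$ apart, and its provider scores are small relative to $\lambda m_0$. The estimation error and the scores are both linear in the noise, so two traces control them. Nothing has to be estimated at any other parameter value, because the neighborhood in the definition of a local minimizer may depend on the data.

Like the original theorem, Theorem 3.2 concerns a local minimizer of the working objective. It does not assert that this minimizer is global, or that a given algorithm finds it. Step 1 of its proof holds for every realization of $\mathbf z$ and $\mathbf W$. An extension to iteratively estimated weights would therefore only need to verify the two inequalities (A.3) for those weights.

## Appendix

Let $\mathbf d\in\mathbb R^q$ be the estimation error of $(\widehat{\boldsymbol\delta}^{or},\widehat{\boldsymbol\beta}^{or})$. Let $\mathbf r=\boldsymbol\epsilon-\mathbf U\mathbf d$ be the oracle residual, and let $\mathbf s=\mathbf A^\top\mathbf W\mathbf r$ be the vector of provider scores. With $\boldsymbol\xi=\mathbf W^{1/2}\boldsymbol\epsilon$ and $\mathbf R=\mathbf H^{-1}\mathbf U^\top\mathbf W^{1/2}$, formula (2.2) gives

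$$
\mathbf d=\mathbf R\boldsymbol\xi,\qquad \mathbf R\mathbf R^\top=\mathbf H^{-1},\qquad \mathbf s=\mathbf A^\top\mathbf W^{1/2}(\mathbf I-\mathbf P)\boldsymbol\xi. \tag{A.1}
$$

Under (C3), we have $C_1m_0\le H_{11}\le M_1N$, and therefore

$$
\frac{M_1}{c_1C_1m_0}\le\frac{M_1^2N}{c_1C_1^2m_0^2}=\frac{\phi_m^2}{q\log m}. \tag{A.2}
$$

### A.1 | Proof of Theorem 3.1

By (A.1), $\mathbf d=\mathbf R\mathbf W^{1/2}\boldsymbol\epsilon$, and row $h$ of $\mathbf R\mathbf W^{1/2}$ has squared norm at most $M_1(\mathbf H^{-1})_{hh}\le M_1/(C_1m_0)$. Condition (C2) with $x^2=c_1^{-1}\log m$, together with (A.2), gives $\Pr(|d_h|>\phi_m/\sqrt q)\le2/m$. Sum over the $q$ coordinates, and note that every entry of $\widehat{\boldsymbol\alpha}^{or}-\boldsymbol\alpha^0$ is an entry of $\mathbf d$. ∎

### A.2 | Proof of Theorem 3.2

*Step 1: One expansion.* We show that $\mathcal E_m$ occurs whenever

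$$
\sqrt2\,\|\mathbf d\|<b_m-c\lambda\qquad\text{and}\qquad 4\|\mathbf s\|_\infty<\lambda m_0. \tag{A.3}
$$

Perturb the oracle estimator by $(\mathbf u,\mathbf v)\in\mathbb R^m\times\mathbb R^p$. Let $D(\mathbf u)$ be the sum of $|u_i-u_l|$ over the pairs $i<l$ that lie in a common group.

By (A.3), the fitted effects of different groups differ by at least $b_m-\sqrt2\|\mathbf d\|>c\lambda$. For small $\mathbf u$, condition (C1) then shows that the penalty terms between groups do not change, while those within groups rise from $0$ to a total of at least $\lambda D(\mathbf u)/2$.

The normal equations $\mathbf U^\top\mathbf W\mathbf r=\mathbf 0$ say that $\mathbf X^\top\mathbf W\mathbf r=\mathbf 0$ and that $\mathbf s$ sums to zero over each group. By the first fact, the loss changes by exactly $\frac12\|\mathbf W^{1/2}(\mathbf A\mathbf u+\mathbf X\mathbf v)\|^2-\mathbf s^\top\mathbf u$. By the second,

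$$
\mathbf s^\top\mathbf u=\sum_{k=1}^K\frac1{|\mathcal G_k|}\sum_{\substack{i<l\\ i,l\in\mathcal G_k}}(s_i-s_l)(u_i-u_l)\le\frac{2\|\mathbf s\|_\infty}{m_0}D(\mathbf u), \tag{A.4}
$$

since the inner sum equals $|\mathcal G_k|\sum_{\mathcal G_k}s_iu_i-(\sum_{\mathcal G_k}s_i)(\sum_{\mathcal G_k}u_i)$. Thus, for small $\mathbf u$, the objective $L$ increases by at least

$$
\frac12\big\|\mathbf W^{1/2}(\mathbf A\mathbf u+\mathbf X\mathbf v)\big\|^2+\Big(\frac\lambda2-\frac{2\|\mathbf s\|_\infty}{m_0}\Big)D(\mathbf u).
$$

If $D(\mathbf u)>0$, this is positive by (A.3). If $D(\mathbf u)=0$, then $\mathbf u$ is constant on groups. Since $\mathbf H$ is positive definite, the first term is then positive unless $(\mathbf u,\mathbf v)=\mathbf 0$. Hence $\mathcal E_m$ occurs.

*Step 2: Two traces.* Applying (C2′) to each row of a nonrandom matrix $\mathbf M$ gives $E\|\mathbf M\boldsymbol\xi\|^2\le\tau^2\operatorname{tr}(\mathbf M\mathbf M^\top)$. Because $\mathbf I-\mathbf P$ is an orthogonal projection, (A.1) yields

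$$
E\|\mathbf d\|^2\le\tau^2\operatorname{tr}(\mathbf H^{-1}),\qquad E\|\mathbf s\|^2\le\tau^2\operatorname{tr}(\mathbf A^\top\mathbf W\mathbf A)=\tau^2\operatorname{tr}(\mathbf W).
$$

As $\|\mathbf s\|_\infty\le\|\mathbf s\|$, Markov's inequality bounds the probability that (A.3) fails by the right side of (3.1). This proves (a).

For (b), integrating the tail bound (C2) gives $E(\mathbf t^\top\boldsymbol\epsilon)^2\le2\|\mathbf t\|^2/c_1$, so (C2′) holds with $\tau^2=2M_1/c_1$. By (C3), $\operatorname{tr}(\mathbf H^{-1})\le q/(C_1m_0)$ and $\operatorname{tr}(\mathbf W)\le M_1N$. Substituting in (3.1) and using (A.2), we obtain

$$
1-\Pr(\mathcal E_m)\le\frac{\phi_m^2}{\log m}\left\{\frac4{(b_m-c\lambda)^2}+\frac{32C_1^2}{q\lambda^2}\right\}\le\frac{4+32C_1^2}{\log m}\longrightarrow0.
$$

Finally, if $\lambda\gg\phi_m$ and $b_m>c'\lambda$ with $c'>c$, then $\lambda\ge\phi_m$ and $b_m-c\lambda>(c'-c)\lambda\ge\phi_m$ for all large $m$. ∎

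*Remark.* In this last case, using (C2) in place of Markov's inequality improves the failure probability to $2(q+1)/m$ for large $m$. Indeed, by (A.1) each $s_i$ has the form $\mathbf t^\top\boldsymbol\epsilon$ with $\|\mathbf t\|\le M_1\sqrt N$. Taking $x^2=2c_1^{-1}\log m$ gives $\|\mathbf s\|_\infty\le\sqrt2\,C_1m_0\phi_m$ outside an event of probability at most $2/m$. Section A.1 gives $\|\mathbf d\|\le\phi_m$ outside an event of probability at most $2q/m$. These two bounds imply (A.3) for large $m$.

### A.3 | Proof of Corollary 3.1

Since $\Pr(\mathcal E_m)\to1$, it suffices to treat the oracle estimator. By (A.1), the statistic is $\boldsymbol\ell^\top\boldsymbol\xi$, where $\boldsymbol\ell=\mathbf R^\top\mathbf t_m/\|\mathbf R^\top\mathbf t_m\|$. This unit vector satisfies $\mathbf P\boldsymbol\ell=\boldsymbol\ell$, so the Cauchy–Schwarz inequality gives $\ell_\nu^2\le P_{\nu\nu}\le h_m$ for $\nu=1,\dots,N$.

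By (C4), the $\xi_\nu$ are independent with mean $0$ and variance $1$. By (C2) and $w_{ij}\le M_1$, their third absolute moments are bounded by a constant $C$. Hence

$$
\sum_{\nu=1}^NE|\ell_\nu\xi_\nu|^3\le C\sqrt{h_m}\sum_{\nu=1}^N\ell_\nu^2=C\sqrt{h_m}\longrightarrow0,
$$

and Lyapunov's central limit theorem applies. ∎
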